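# THE COMPLEXITY OF STOCHASTIC ROOT FINDING UNDER A BOUNDARY SIGN CONDITION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We count the simulation calls needed to find, with probability $1-\alpha$, a point with $\|g(x)\|\le\varepsilon$. The function $g:[0,1]^q\to\mathbf R^q$, with $q\ge2$ fixed, has Hölder smoothness $s$ and satisfies the Poincaré–Miranda sign condition. It need not be monotone. The simulation is unbiased, and its error under common random numbers has mean-square Hölder smoothness $r\le s$. If $2r<q-1$, the optimal worst-case expected number of calls has exact order
$$\varepsilon^{-2-(q-1-2r)/s}\log(1/\varepsilon)+\varepsilon^{-2}\log(1/\alpha).$$
The same formula, with $r=0$, is exact for independent Gaussian errors. If $2r>q-1$, the exact order is $\varepsilon^{-2}\log(1/\alpha)$. If $2r=q-1$, our bounds differ by at most a factor $\log^2(1/\varepsilon)$ and rule out the order $\varepsilon^{-2}$. The main contribution is the lower bound, which shows that no sequential scheme removes the factor $\log(1/\varepsilon)$ when $2r\le q-1$, even if the root is unique.

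## 1 INTRODUCTION AND MOTIVATION

In a stochastic root-finding problem (SRFP), one solves $q$ equations in $q$ unknowns using noisy evaluations. Pasupathy (2009) poses a list of questions about SRFPs, among them what their complexity is, and develops answers parallel to those for simulation-optimization problems (SOPs). His results relate the quality gap $\|g(x)\|$ of a sample-path root to the sample size. They leave open the total simulation effort, which includes the search for that root. His sufficient sample size also contains the factor $\log(|\mathfrak D|/\alpha)$, where $|\mathfrak D|$ counts candidate points. He reports that the size is conservative and proposes sequential sampling as a remedy. We take up three questions arising from that paper.

- Q.1 How many simulation calls does the best algorithm need, counting both sampling and searching?
- Q.2 Which part of the logarithmic factor can sequential sampling remove?
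- Q.3 How much do common random numbers save, and when do they give the canonical Monte Carlo cost $\varepsilon^{-2}$?

Existing guarantees for SRFPs mostly concern one dimension (Karp and Kleinberg 2007; Yu, Banerjee, and Ritov 2025), monotone functions (Yoon and Loizou 2026), or recursions that converge in the absence of noise (Pasupathy et al. 2018). We instead assume smoothness and the multidimensional version of a bracketing interval. For Lipschitz functions observed without noise, this problem is essentially the computation of a Brouwer fixed point (Hollender, Lawrence, and Segal-Halevi 2023). Its complexity is $\varepsilon^{-(q-1)}$ for deterministic algorithms (Hirsch, Papadimitriou, and Vavasis 1989; Chen and Deng 2008) and for randomized ones (Chen and Teng 2007). We know of no earlier matching bounds with noise.

The noisy complexity cannot be read off from the noiseless one. Noise forces a logarithmic overhead for counting bits, but not for searching among them (Feige et al. 1994). The general lower bounds of Gu, Li, and Xu (2025, 2026) use inputs whose answer changes when one bit is flipped. They do not apply directly here, because moving a unique root across the cube requires changing $g$ on every surface that separates the two positions. We construct instances in which locating the root requires solving many noisy counting problems.

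Section 2 states the problem and Section 3 the main results. Section 4 proves the upper bounds, and Sections 5 and 6 the lower bounds. Section 7 describes what remains open.

## 2 PROBLEM STATEMENT AND NOTATION

Fix $q\ge2$, $s>0$ and $0\le r\le s$, and let $\mathfrak D=[0,1]^q$.

**Given:** A simulation $Y(x,\xi)\in\mathbf R^q$ with mean $g(x)$, and i.i.d. unobserved streams $\xi_1,\xi_2,\ldots$. A *call* $(x,i)$ returns $Y(x,\xi_i)$. Streams may be reused.

**Find:** An *$\varepsilon$-root*, that is, a point $x\in\mathfrak D$ with $\|g(x)\|\le\varepsilon$.

We make three assumptions.

- A.1 For each $i$, $g_i(x)\le0$ when $x_i=0$, and $g_i(x)\ge0$ when $x_i=1$.
- A.2 $\|g\|_{C^s}\le1$.
- A.3 The map $x\mapsto Y(x,\cdot)-g(x)$, with values in $L^2$, has $C^r$ norm at most 1.

By the Poincaré–Miranda theorem, A.1 and A.2 guarantee a root. Algorithms may be adaptive and randomized, and only calls are counted. Let $N(\varepsilon,\alpha)$ be the least worst-case expected number of calls among algorithms that return an $\varepsilon$-root with probability at least $1-\alpha$ on every instance satisfying A.1–A.3.

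In the *Gaussian model*, $g$ satisfies A.1 and A.2, and each call returns $g(x)$ plus a fresh standard normal vector. We denote its complexity by $N_{\rm G}(\varepsilon,\alpha)$.

Our conventions are as follows: (i) for $t=k+\vartheta$, with $k$ an integer and $0<\vartheta\le1$, the $C^t$ norm is the maximum of the supremum norms of the partial derivatives of order at most $k$ and the $\vartheta$-Hölder constants of those of order $k$; (ii) the $C^0$ norm is the supremum norm, with no continuity required, so $r=0$ means only bounded variance; (iii) $d=q-1$ and $[n]=\{1,\ldots,n\}$; (iv) the *weight* $|u|$ of a binary word is its number of ones; (v) $\mathrm{TV}$ is total variation distance; (vi) $c$ and $C$ are positive constants that may change between occurrences. These constants, those implicit in $\asymp$, and all thresholds for "small" or "large" depend only on $q,s,r$.

## 3 COMPLEXITY

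Our first theorem answers Q.1 and Q.3, apart from a logarithmic gap in one borderline case.

**Theorem 1.** *Assume A.1–A.3. For all small $\varepsilon>0$ and all $0<\alpha\le1/3$, the following hold.*

*(i) If $2r<q-1$, then*
$$N(\varepsilon,\alpha)\asymp\varepsilon^{-2-(q-1-2r)/s}\log(1/\varepsilon)+\varepsilon^{-2}\log(1/\alpha).$$

*(ii) If $2r>q-1$, then $N(\varepsilon,\alpha)\asymp\varepsilon^{-2}\log(1/\alpha)$.*

*(iii) If $2r=q-1$, then*
$$c\,\varepsilon^{-2}\big(\log(1/\varepsilon)+\log(1/\alpha)\big)\le N(\varepsilon,\alpha)\le C\varepsilon^{-2}\big(\log^3(1/\varepsilon)+\log(1/\alpha)\big).$$

At fixed confidence, the canonical cost $\varepsilon^{-2}$ is therefore attainable if and only if $2r>q-1$. For example, Lipschitz simulations ($r=s=1$) cost $\varepsilon^{-2}$ when $q=2$, and $\varepsilon^{-(q-1)}\log(1/\varepsilon)$ when $q\ge4$.

**Theorem 2.** *In the Gaussian model, for all small $\varepsilon>0$ and all $0<\alpha\le1/3$,*
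$$N_{\rm G}(\varepsilon,\alpha)\asymp\varepsilon^{-2-(q-1)/s}\log(1/\varepsilon)+\varepsilon^{-2}\log(1/\alpha).$$

Theorem 2 answers Q.2, and here the parallel with SOPs breaks down. With $k=\varepsilon^{-(q-1)/s}$, root finding costs
$$\varepsilon^{-2}\big(k\log k+\log(1/\alpha)\big).$$
Selecting an $\varepsilon$-best system among $k$ under independent sampling costs $\varepsilon^{-2}k\log(1/\alpha)$ (Mannor and Tsitsiklis 2004; Even-Dar, Mannor, and Mansour 2006). Thus, of the two terms in the per-point sample size $\varepsilon^{-2}(\log k+\log(1/\alpha))$, optimization can drop the first and must pay the second. Root finding must pay the first, and pays the second only once.

Both theorems follow by combining Theorems 3 and 5 below.

## 4 SAMPLE SIZING AND STOPPING

The algorithm combines multilevel interpolation (Heinrich and Sindambiwe 1999) with bisection by topological degree (Kearfott 1979; Chen and Deng 2008). Put
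$$\Psi(\varepsilon)=\begin{cases}\varepsilon^{-2-(d-2r)/s}\log(1/\varepsilon),&2r<d,\\ \varepsilon^{-2}\log^3(1/\varepsilon),&2r=d,\\ \varepsilon^{-2},&2r>d.\end{cases}$$

**Theorem 3.** *For small $\varepsilon$ and $\alpha\le1/3$, $N(\varepsilon,\alpha)\le C\Psi(\varepsilon)+C\varepsilon^{-2}\log(1/\alpha)$. The same bound, with $r=0$, holds for $N_{\rm G}$.*

*Proof.* We use the coordinatewise median of batch means (Nemirovsky and Yudin 1983). For a random vector of total variance at most $v$, it estimates the mean within $\delta$, with failure probability at most $p\le1/2$, from $C(1+v\delta^{-2})\log(1/p)$ replications.

**Sampling.** Let $I_j$ be tensor-product Lagrange interpolation of degree $\lceil s\rceil$ on each dyadic cube of side $2^{-j}$, at equispaced nodes that include the endpoints. Set $I_{-1}=0$. The interpolants are continuous and bounded by $C$ times the largest nodal value. Taylor's theorem gives, also for $L^2$-valued $f$,
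$$\sup_x\|f(x)-I_jf(x)\|\le C2^{-jt}\|f\|_{C^t},\qquad t\in\{r,s\}.\tag{1}$$
Let $\delta=\varepsilon/(2+4\sqrt q)$. Choose $J$, with $2^J\asymp\varepsilon^{-1/s}$, so that $\sup\|g-I_Jg\|\le\delta/2$.

For a node $y$ of level $j\le J$, one replication of
$$Y(y,\xi)-\big(I_{j-1}Y(\cdot,\xi)\big)(y)$$
takes at most $C$ calls. Its variance is at most $C4^{-jr}$ by (1). This variance bound also holds in the Gaussian model, with $r=0$. Its mean $\Delta_j(y)$ satisfies $\sum_{j\le J}I_j\Delta_j=I_Jg$, because $I_jI_{j-1}=I_{j-1}$.

We define independent estimates $\hat\Delta_j(y)$ at all nodes, but compute each only when it is needed.

If $2r\ne d$, set
$$\omega_j=\big((j+1)2^{j(d-2r)}\big)^{1/3},\qquad\delta_j=c\,\delta\,\omega_j\Big/\sum_{i\le J}\omega_i.$$
Estimate $\Delta_j(y)$ within $\delta_j$, with failure probability $c2^{-j(q+1)}$, and put $\hat g=\sum_jI_j\hat\Delta_j$.

If $2r=d$, use plain averages of $\lceil CJ4^{-jr}\delta^{-2}\rceil$ replications. Then $\sum_jI_j\hat\Delta_j$ has mean $I_Jg$ and pointwise variance at most $c\delta^2$. Take the coordinatewise median of $CJ$ independent copies at each level-$J$ node, and let $\hat g$ interpolate these medians.

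There are at most $C2^{jq}$ nodes of level $j$. In either case, a union bound therefore gives $\sup\|\hat g-g\|\le\delta$ with probability at least $3/4$.

**Searching.** Let $x_c$ be the center of $\mathfrak D$ and put $\tilde g(x)=\hat g(x)+4\delta(x-x_c)$. On the event just described, $\tilde g$ satisfies A.1 strictly and so has degree one on $\mathfrak D$. Moreover, each zero of $\tilde g$ is an $(\varepsilon/2)$-root of $g$.

Start from $\mathfrak D_0=\mathfrak D$. Given a dyadic cube $\mathfrak D_l$ with $l<J$, compute $\tilde g$ on the boundaries of its children. If it has a zero there, return that zero. Otherwise, additivity of the degree supplies a child $\mathfrak D_{l+1}$ of nonzero degree. On $\mathfrak D_J$, compute $\tilde g$ throughout and return a zero. If a step is impossible because the estimates were inaccurate, return any point.

The search uses a level-$j$ estimate only in a level-$j$ cube that meets an inspected set. A step $l<j$ meets at most $C2^{(j-l)d}$ such cubes. All later steps take place in $\mathfrak D_j$ and together meet at most $3^q$. Hence at most $C2^{jd}$ level-$j$ nodes are used.

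If $2r\ne d$, the number of calls is at most
$$C\sum_{j\le J}2^{jd}(j+1)\big(1+4^{-jr}\delta_j^{-2}\big)\le CJ2^{Jd}+C\varepsilon^{-2}\Big(\sum_{j\le J}\omega_j\Big)^3\le C\Psi(\varepsilon),$$
where the last inequality uses $r\le s$. If $2r=d$, it is at most
$$CJ\sum_{j\le J}2^{jd}\big(1+J4^{-jr}\varepsilon^{-2}\big)\le CJ^3\varepsilon^{-2}.$$

**Stopping.** Repeat the procedure independently. After round $k\ge1$, estimate $g$ at the candidate within $\varepsilon/4$, with failure probability $\alpha2^{-k}$. Accept the candidate if the estimate has norm at most $3\varepsilon/4$. The probability of accepting a point that is not an $\varepsilon$-root is at most $\alpha$. Each round accepts with probability at least $1/2$, and round $k$ costs at most $C\Psi(\varepsilon)+C\varepsilon^{-2}(k+\log(1/\alpha))$. Summing over rounds proves the theorem. ∎

## 5 LOCATING THE SINK OF A NOISY FLOW

The lower bound rests on a discrete problem. Divide $[0,n]^q$ into unit *cells*, indexed by $[n]^q$. Let $Q_\circ$ be the cell at the origin, and put $\Gamma=6q$.

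An *admissible flow* assigns integers $\varphi(Q,Q')=-\varphi(Q',Q)$ to pairs of cells sharing a facet, with $|\varphi|\le\Gamma$ and
$$\sum_{Q'}\varphi(Q,Q')=\mathbf 1\{Q=Q_\circ\}-\mathbf 1\{Q=Q_*\}\tag{2}$$
for some cell $Q_*$, the *sink*. The *pattern* of $Q$ lists its $2q$ outflows, with zero on exterior facets. Let $\theta_Q$ be the standard basis vector indexed by this pattern, in the space with one coordinate for each element of $\{-\Gamma,\ldots,\Gamma\}^{2q}$.

A *probing procedure* with step $h>0$ adaptively chooses a cell at times $0,h,2h,\ldots$. With $Q(t)$ its current cell and $W$ a standard Brownian motion, it observes
$$dX_t=\theta_{Q(t)}\,dt+dW_t.$$
At a fixed horizon $T$ it names a cell.

**Theorem 4.** *For large $n$ there is a random admissible flow on which every probing procedure, with any step and with horizon $T\le cn^{q-1}\log n$, names the sink with probability at most $1/4$.*

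We may fix the procedure's random seed. We will use the following consequence of Girsanov's theorem and Pinsker's inequality. If one procedure is run with bounded drifts $\theta$ or $\theta'$ until a bounded stopping time $\tau$, the two laws satisfy
$$\mathrm{TV}^2\le\tfrac14\,\mathrm E_\theta\int_0^\tau\|\theta_{Q(t)}-\theta'_{Q(t)}\|^2\,dt.\tag{3}$$
The drifts and $\tau$ may depend on a random parameter having the same law in both experiments. In that case (3) holds for the joint laws of the parameter and the observations.

### 5.1 Noisy Counting

The first lemma is a version of the counting bound of Feige et al. (1994). We need polynomially small total variation, and we must allow arbitrarily short probes of nonlinear functions of several bits. For an integer $B$, put
$$T_1=\frac{B\log B}{400\,\Gamma}.$$

**Lemma 1.** *Suppose each cell $Q$ has a drift $\theta_Q(u)$ of norm at most 1 that depends on $u\in\{0,1\}^B$ only through a set $S_Q$ of at most $\Gamma$ coordinates. Run a deterministic procedure until a bounded stopping time by which, on every path, it has spent at most $T_1$ on cells with $S_Q\ne\emptyset$. Let $P^k$ be the law of its observations when $u$ is uniform among words of weight $k$. For large $B$ and $B/4\le k\le3B/4$,*
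$$\mathrm{TV}(P^k,P^{k+1})\le B^{-1/250}.$$

*Proof.* **Removing interactions.** Choose a uniform set $U\subset[B]$ of size $m=\lfloor B^{1/4}\rfloor$, independently of $u$. Modify the experiment by setting the drift to zero whenever $|S_Q\cap U|\ge2$. In the original experiment, $U$ is independent of the observations. The expected time spent on modified cells is thus at most $T_1\Gamma^2m^2/B^2$. By (3), for either weight, the modification changes the joint law of $(U,u,X)$ by at most $B^{-1/5}$.

It suffices to compare the modified experiments after revealing $\mathcal O=(U,u_{U^c},X)$. Given $U$ and $u_{U^c}$, each drift depends on at most one unknown bit. The likelihood of $X$ therefore has the form $w_0\prod_{i\in U}w_i^{u_i}$, with positive factors determined by $\mathcal O$. Put
$$j=k-|u_{U^c}|,\qquad\lambda=\frac{k+1}{B-k}\in[1/3,4],\qquad p_i=\frac{\lambda w_i}{1+\lambda w_i}.$$
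Let $\pi$ be the distribution of a sum of independent Bernoulli variables with means $p_i$, $i\in U$. Denote its mean by $\mu$ and its variance by $V$. With $e_j$ the elementary symmetric polynomial in $(w_i)_{i\in U}$, the likelihood ratio of $\mathcal O$ for weight $k+1$ against weight $k$ is
$$\frac{\binom Bk}{\binom B{k+1}}\,\frac{e_{j+1}}{e_j}=\frac{\pi(j+1)}{\pi(j)}.\tag{4}$$
We bound (4) from below, with high probability under weight $k$.

**The mean.** Temporarily let all bits of $u$ be independent with odds $\lambda$. Given $\mathcal O$, the weight $|u_U|$ then has law $\pi$. By Hoeffding's inequality, it exceeds $\mu+B^{0.15}$ with probability at most $\exp(-2B^{0.05})$. Under this prior, $k$ is a mode of $|u|$ and so has probability at least $1/(B+1)$. Conditioning on $|u|=k$ recovers the weight-$k$ experiment, in which $|u_U|=j$. Hence
$$\Pr\{j>\mu+B^{0.15}\}\le(B+1)\exp(-2B^{0.05}).\tag{5}$$

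**The variance.** Let $t_i$ be the time spent on cells with $i\in S_Q$, and put $t_*=(\log B)/100$. Since $\sum_it_i\le\Gamma T_1=Bt_*/4$, at most $B/4$ indices have $t_i>t_*$. In the original experiment, independence of $U$ and Chebyshev's inequality show that at least $m/2$ indices of $U$ have $t_i\le t_*$, except with probability $4/m$. In the modified experiment, the exceptional probability is at most $4/m+B^{-1/5}$.

Girsanov's formula gives
$$\log w_i=Z_i+(u_i-\tfrac12)\langle Z_i\rangle,$$
where $Z_i$ is the terminal value of a continuous martingale started at zero, with quadratic variation $\langle Z_i\rangle\le4t_i$. The exponential martingale inequality yields
$$\Pr\{t_i\le t_*,\ |Z_i|>2t_*\}\le2e^{-t_*/2}=2B^{-1/200}.$$
By Markov's inequality, this event occurs for more than $m/4$ indices of $U$ with probability at most $8B^{-1/200}$. Except with probability $CB^{-1/200}$, at least $m/4$ indices therefore satisfy $|\log w_i|\le4t_*$. In that case
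$$V=\sum_ip_i(1-p_i)\ge cB^{0.21}.\tag{6}$$

**The ratio.** Tilt $\pi$ by the factor $e^{\vartheta x}$, with $\vartheta=B^{-1/20}$. The result is again a Bernoulli sum, and each $p_i$ increases by at least $p_i(1-p_i)\vartheta/2$. By (5) and (6), except with probability $CB^{-1/200}$, the tilted mean is at least $\mu+cB^{0.16}\ge j+2$.

A Bernoulli sum is unimodal, and its modes lie within one of its mean (Darroch 1964). It follows that $e^\vartheta\pi(j+1)\ge\pi(j)$. Total variation is the expectation, under weight $k$, of the positive part of one minus (4). It is therefore at most $\vartheta+CB^{-1/200}$. Adding $2B^{-1/5}$ for the modification proves the lemma. ∎

### 5.2 The Random Flow

We hide one violation of a conservation law in an expander, an idea familiar from proof complexity (Urquhart 1987). Each vertex is realized as a long sequence of random permutations of wires. The permutations prevent the procedure from matching incoming wires to outgoing ones, so that testing a vertex requires counting.

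Let $B$ be the largest even integer at most $n^{1/4}$, and put $K=3B+1$ and $L=B^2$. Let $M$ be the largest even integer at most $\lfloor n/K\rfloor n^{q-2}$. For large $n$,
$$LK+1\le n,\qquad MT_1\ge cn^{q-1}\log n.\tag{7}$$

Fix a 3-regular graph $H$ on $M$ vertices in which every set $S$ with $|S|\le M/2$ has at least $\kappa|S|$ outgoing edges. Such graphs exist for an absolute constant $\kappa>0$ and all large even $M$ (Bollobás 1988). Expansion implies that the diameter is at most $C\log M$. Replace each edge by two opposite *arcs*, and fix a vertex $v_0$.

**Strips.** Call the last coordinate of a cell its height. Give each vertex its own two-dimensional *strip* of cells. A strip has $K$ consecutive values of the first coordinate, called *tracks*, and heights $1,\ldots,LK+1$, with all other coordinates fixed. The strips can be taken disjoint, with $Q_\circ$ at the bottom of track 1 of $v_0$. In each strip, assign the bottom ends of tracks $2,\ldots,K$ to the three incoming arcs, $B$ to each. Assign the top ends to the outgoing arcs in the same way.

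Divide the lowest $LK$ rows of each strip into $L$ *stages* of $K$ rows. A stage implements a permutation $\sigma$ of $[K]$ by $K$ directed *lanes*. Lane $i$ starts in the stage's lowest row and rises in track $i$ to the stage's $i$th row. It then moves sideways to track $\sigma(i)$ and rises to the first row above the stage. Each cell lies on at most four straight lane segments.

**Wires.** For each arc, join its $B$ top ends to its $B$ bottom ends by fixed directed *wires*. Wires may overlap strips and each other, but we need bounded congestion. First run every wire straight down to height 1. What remains is to route part of a permutation of $[n]^d$.

Every permutation of $[n]^d$ is a product of $2d-1$ permutations, each changing a single coordinate. This is the classical rearrangement argument (Beneš 1965). Write $[n]^d=[n]\times A$ and join the $A$-coordinate of each point to that of its image. The resulting bipartite multigraph is $n$-regular, so it has a proper edge coloring with $n$ colors. Change the first coordinate to the color, then change the $A$-coordinate, and finally change the first coordinate to its target. Apply induction to the middle step, simultaneously for all colors.

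For a factor that changes coordinate $i$, route the wire at $y\in[n]^d$ up to height $y_i$, along coordinate $i$, and down again. Each cell lies on at most three segments for this factor. In total, a cell lies on at most $1+3(2d-1)=6q-8$ wire segments, and hence on at most $\Gamma$ segments of either kind.

**Loads.** Let $\Lambda$ be the lattice of signed integer circulations on the arcs. Draw $\Xi_0\in\Lambda$ with probability proportional to $\exp(-\|\Xi_0\|^2/(2B))$. By Poisson summation, a Gaussian sum over a translate of a lattice is at most the sum over the lattice (see Banaszczyk 1993). Completing the square gives $\mathrm E\exp(t\,\Xi_0(e))\le\exp(Bt^2/2)$ for every arc $e$. Thus
$$\Pr\{\max_e|\Xi_0(e)|>B/5\}\le6Me^{-B/50}.$$
Let $\Xi$ be $\Xi_0$ conditioned on $\max_e|\Xi_0(e)|\le B/5$. For a vertex $z$, let $\chi_z$ be the indicator of a shortest directed path from $v_0$ to $z$, and put $f_z=\Xi+\chi_z$.

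For an arc $e=(z,z')$, the vector $y=\chi_z+\mathbf 1_e-\chi_{z'}$ belongs to $\Lambda$ and satisfies $\|y\|^2\le C\log M$. By symmetry of $\Xi_0$, the relative entropy of $\Xi_0+y$ with respect to $\Xi_0$ is $\|y\|^2/(2B)$. Pinsker's inequality and the tail bound give
$$\mathrm{TV}(f_z+\mathbf 1_e,\ f_{z'})\le B^{-1/3}.\tag{8}$$

**Sampling the flow.** Choose a vertex $z$ uniformly, and proceed as follows.

1. Draw $f_z$. Independently for each arc $e$, draw a uniform word $u_e\in\{0,1\}^B$ of weight $B/2+f_z(e)$, and place its bits on the wires of $e$.
2. Give track 1 of vertex $v$ the input bit $\mathbf 1\{v=v_0\}$ and the output bit 0. Each strip now has an input word and an output word of length $K$. The input weight minus the output weight is $\mathbf 1\{v=z\}$.
3. In each strip, choose a uniform stage $\ell_v\in[L]$, its *seam*. Give all other stages independent uniform permutations. Propagate the input word up to the seam and the output word down to it.
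4. In strip $z$, stop the first of the ones arriving at the seam, in its entry cell. Call that cell $Q_*$, and give its lane through the seam the bit 0.
5. In every strip, the words on the two sides of the seam now have equal weight. Give the seam a uniform permutation among those carrying the lower word to the upper word.

Send one unit along each wire and lane whose bit is 1, and add these flows. The sum satisfies (2) and is bounded by $\Gamma$, so it is admissible.

For $v\ne z$, condition on the input and output words of $v$. Whatever the value of $\ell_v$, the $L$ permutations are uniform among the sequences whose product carries the input to the output. Consequently,
$$\text{given }z\text{, for each }v\ne z\text{, the seam index }\ell_v\text{ is uniform and independent of the flow.}\tag{9}$$

### 5.3 Neighboring Vertices

Let $P_z$ denote probability given $z$. For an arc $e=(z,z')$, let its *region* consist of the strips of $z$ and $z'$ and the cells on the wires of $e$. Let $\tau_e$ be the first time the procedure has spent $T_1$ in this region, or $T$ if that is earlier.

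**Lemma 2.** *For large $n$, the laws of the observations up to $\tau_e$ under $P_z$ and $P_{z'}$ are within $B^{-1/300}$ in total variation.*

*Proof.* Let $\rho$ be the first time the procedure has spent a total of $B^{-1/2}$ in the seams of $z$ and $z'$. We first compare the two laws of
$$\mathcal Z=\big(\ell_z,\ \ell_{z'},\ (X_t)_{t\le\tau_e\wedge\rho}\big).$$
Set the drift to zero in these two seams. By (3), this changes each law by at most $B^{-1/4}/2$.

By (8), we can couple the experiments so that $f_{z'}=f_z+\mathbf 1_e$, except with probability $B^{-1/3}$. When this holds, use the same words on all arcs other than $e$, the same seam indices, and the same permutations outside the two seams. Condition on the loads and on these common data. Only $u_e$ remains random. It is uniform of some weight $k\in[B/4,3B/4]$ in one experiment, and of weight $k+1$ in the other.

Every wire, and every lane outside the two seams, now carries either a constant or a specified coordinate of $u_e$. The same holds for the flow through each top facet of a seam due to its lanes, because this is a bit of the propagated output word. Each drift is therefore the same function of $u_e$ in both experiments. It depends on at most $\Gamma$ coordinates, and on none outside the region of $e$. Lemma 1 applies with stopping time $\tau_e\wedge\rho$. Restoring the seam drifts, we find that the laws of $\mathcal Z$ differ by at most $\Delta=2B^{-1/250}$.

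It remains to remove $\rho$. For $v\in\{z,z'\}$, let $E_v$ be the event that at least $B^{-1/2}/2$ is spent in the seam of $v$ by time $\tau_e\wedge\rho$. By (9), under $P_z$, the expected time spent in the seam of $z'$ before $\tau_e$ is at most $T_1/L$. Hence
$$P_z(E_{z'})\le2B^{1/2}T_1/L\le B^{-1/3}.$$
Similarly, $P_{z'}(E_z)\le B^{-1/3}$. Since $E_z$ is determined by $\mathcal Z$, we also have $P_z(E_z)\le\Delta+B^{-1/3}$. Therefore
$$P_z\{\rho\le\tau_e\}\le P_z(E_z\cup E_{z'})\le\Delta+2B^{-1/3}.$$
If an event $A$ is determined by the observations up to $\tau_e$, then $A\cap\{\rho>\tau_e\}$ is determined by $\mathcal Z$. Thus $P_z(A)\le P_{z'}(A)+2\Delta+2B^{-1/3}$, which proves the lemma. ∎

### 5.4 From Neighbors to the Whole Graph

We need a standard fault-tolerance property of expanders (compare Upfal 1994).

**Lemma 3.** *For any set $\mathcal E$ of edges of $H$, all but at most $12|\mathcal E|/\kappa$ vertices can each reach more than $M/3$ vertices by paths of length at most $C\log M$ that avoid $\mathcal E$.*

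*Proof.* We may assume $|\mathcal E|\le\kappa M/12$. Delete $\mathcal E$. Let $S$ be a largest set, possibly empty, with $|S|\le M/2$ and at most $\kappa|S|/2$ remaining outgoing edges. Expansion gives $|S|\le2|\mathcal E|/\kappa\le M/6$.

Let $A$ be nonempty and disjoint from $S$, with $|A|\le M/3$. By maximality of $S$, more than $\kappa|A|/2$ remaining edges lead from $A$ to the complement of $S\cup A$. Balls in the remaining graph with $S$ removed therefore grow by a factor of at least $1+\kappa/6$ per step until their size exceeds $M/3$. ∎

*Proof of Theorem 4.* Let $\bar P=M^{-1}\sum_zP_z$, and let $R_t(z)$ be the likelihood ratio of $P_z$ to $\bar P$ for the observations up to time $t$. Each $P_z$ is a finite mixture of Girsanov measures, so the $R_t(z)$ are continuous $\bar P$-martingales. They satisfy $R_0(z)=1$ and $\sum_zR_t(z)=M$.

Put $\eta=B^{-1/600}$, and let $\mathcal E$ be the random set of edges $\{z,z'\}$ for which
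$$\sup_{t\le T}|R_t(z)-R_t(z')|>\eta.$$
For $e=(z,z')$, Lemma 2 gives $\bar{\mathrm E}|R_{\tau_e}(z)-R_{\tau_e}(z')|\le2\eta^2$. By Doob's inequality, the difference exceeds $\eta$ by time $\tau_e$ with probability at most $2\eta$. Each cell belongs to at most $(6q-8)+6\le\Gamma$ regions, so at most $\Gamma T/T_1$ arcs have $\tau_e<T$. Since $H$ has $3M/2$ edges,
$$\bar{\mathrm E}|\mathcal E|\le\Gamma T/T_1+3M\eta.\tag{10}$$

Apply Lemma 3 to $\mathcal E$, and let $z$ be a nonexceptional vertex. At each time $t$, one of the more than $M/3$ vertices that $z$ reaches has $R_t\le3$. Summing along the path gives
$$\sup_{t\le T}R_t(z)\le3+C\eta\log M<4$$
for large $n$. Thus, with $A_z=\{\sup_{t\le T}R_t(z)\ge4\}$,
$$\sum_z\bar P(A_z)\le12\,\bar{\mathrm E}|\mathcal E|/\kappa.$$
Stopping the continuous process $R_t(z)$ when it reaches 4 shows that $P_z(A_z)=4\bar P(A_z)$.

Let $D_z$ be the event that the named cell lies in strip $z$. These events are disjoint, and $P_z(D_z\setminus A_z)\le4\bar P(D_z)$. By (10), the success probability is at most
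$$\frac1M\sum_zP_z(D_z)\le\frac{48\,\bar{\mathrm E}|\mathcal E|}{\kappa M}+\frac4M\le\frac{CT}{MT_1}+C\eta+\frac4M.$$
By (7), this is at most $1/4$ when $T\le cn^{q-1}\log n$ and $n$ is large. ∎

## 6 FROM FLOWS TO ROOTS

Encoding the end of a path as a fixed point goes back to Hirsch, Papadimitriou, and Vavasis (1989). We use a degree construction that accommodates overlapping paths and any smoothness.

**Theorem 5.** *For small $\varepsilon$ and $\alpha\le1/3$,*
$$N(\varepsilon,\alpha)\ge c\,\varepsilon^{-2-(q-1-2r)/s}\log(1/\varepsilon)+c\,\varepsilon^{-2}\log(1/\alpha).$$
*This remains true if $g$ is required to have exactly one root, with nonsingular Jacobian, and every sample path $Y(\cdot,\xi)$ is required to have $C^r$ norm at most 1. The same bound, with $r=0$, holds for $N_{\rm G}$.*

*Proof.* **A continuous function.** On $[0,n]^q$, define $F^0_i(x)=\min(1,2x_i-1)$. Its only zero is the center of $Q_\circ$, and this zero has degree one. Its $i$th component equals $-1$ on the face $x_i=0$ and $1$ on the face $x_i=n$.

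Given an admissible flow, keep $F^0$ on the exterior facets and on the relative boundary of every facet. Maps from a $(q-1)$-dimensional disc to $\mathbf R^q\setminus\{0\}$ with these prescribed boundary values are classified, up to homotopy, by an integer degree relative to $F^0$, and every integer occurs. On the facet between $Q$ and $Q'$, choose a map that lowers the degree on $\partial Q$ by $\varphi(Q,Q')$. It raises the degree on $\partial Q'$ by the same amount.

By (2), the resulting degree on $\partial Q$ is $\mathbf 1\{Q=Q_*\}$. Hopf's theorem states that maps from a $(q-1)$-sphere to $\mathbf R^q\setminus\{0\}$ are homotopic exactly when their degrees agree. We can therefore extend without zeros over every cell other than $Q_*$. Let $x_*$ be the center of $Q_*$. Use $x-x_*$ on the concentric cube of side $1/2$, and a zero-free homotopy on the rest of $Q_*$. Call the resulting continuous function $F$.

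Up to translation, the number of cases for a facet or a cell is bounded in terms of $q$. Make each choice once per case. The restriction of $F$ to $Q$ is then a function $F_{Q,a}$ determined by $Q$ and its pattern $a$, and drawn from a fixed finite list up to translation. For patterns that cannot occur, set $F_{Q,a}=0$. In particular, the modulus of continuity of $F$, and a positive lower bound for $\|F\|$ on $\{\|x-x_*\|\ge1/8\}$, can be taken independent of $n$ and of the flow.

**Smoothing.** Extend $F$ to $\mathbf R^q$ by nearest-point projection onto the cube. Convolve it with an even smooth probability kernel of small fixed radius. Applying the same operations to each $F_{Q,a}\mathbf 1_Q$, we write the result as
$$\tilde F=\sum_{Q,a}\theta_{Q,a}\,\psi_{Q,a}.$$
The functions $\psi_{Q,a}$ do not depend on the flow, and their derivatives of each order are uniformly bounded. At any point of the cube, at most $2^q$ cells contribute.

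For a small enough radius, $\tilde F$ retains the boundary signs. It equals $x-x_*$ when $\|x-x_*\|\le1/8$, and elsewhere has norm at least a constant $c_0>0$. For any coefficients $|b_{Q,a}|\le1$,
$$\Big\|\sum_{Q,a}b_{Q,a}\,\psi_{Q,a}(n\,\cdot)\Big\|_{C^t}\le Cn^t,\qquad t\in\{r,s\}.\tag{11}$$

Fix a small constant $c_1$, and set
$$A=2\varepsilon/c_0,\qquad n=\lfloor(c_1/A)^{1/s}\rfloor,\qquad g(x)=A\tilde F(nx).$$
Then $g$ satisfies A.1 and A.2 and has one root, with nonsingular Jacobian. Every $\varepsilon$-root $x$ has $nx$ in the interior of $Q_*$.

**The simulation.** Put $\gamma=An^r/c_1$, which is at most 1 because $r\le s$. Let a stream consist of independent standard normal variables $\xi_{Q,a}$. For a standard normal $Z$, let $\nu=\mathrm E\,\mathrm{sign}(\gamma+Z)\ge\gamma/2$. Define
$$Y(x,\xi)=\frac A\nu\sum_{Q,a}\mathrm{sign}(\gamma\theta_{Q,a}+\xi_{Q,a})\,\psi_{Q,a}(nx).$$
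Since $\theta_{Q,a}\in\{0,1\}$, the mean of $Y$ is $g$. Also $A/\nu\le2c_1n^{-r}$. By (11), for small $c_1$, every sample path has $C^r$ norm at most $1/2$. Hence A.3 holds.

A call is determined by the vectors $\gamma\theta_Q+\xi_Q$ of at most $2^q$ cells. Each such vector has the law of $\gamma^{-1}$ times the increment of $X$ during a probe of $Q$ of length $\gamma^2$. We store the vector for each stream and cell, and reuse it when the stream is reused. A probing procedure can thus simulate each call exactly, in time at most $2^q\gamma^2$.

Suppose an algorithm has worst-case expected cost $N$ and success probability at least $2/3$. Stopped after $6N$ calls, it still succeeds with probability at least $1/2$. Theorem 4 gives
$$6N\,2^q\gamma^2\ge cn^{q-1}\log n.$$
Thus $N\ge c\,\varepsilon^{-2}n^{q-1-2r}\log n$, which is the first term of the bound.

For the Gaussian model, take $r=0$ and use fresh probes to form
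$$c_1\sum_{Q,a}(\gamma\theta_{Q,a}+\xi_{Q,a})\,\psi_{Q,a}(nx).$$
This vector is normal with mean $g(x)$. Its covariance is known and, for small $c_1$, is at most the identity. Adding independent normal noise produces a Gaussian-model call, so the same bound follows.

**The confidence term.** Consider
$$g_\pm(x)=(x-x_c)/q\pm2\varepsilon\,(1,0,\ldots,0).$$
For small $\varepsilon$, both functions satisfy A.1 and A.2 and have one root, with nonsingular Jacobian. They have no common $\varepsilon$-root. Simulate them by adding to the first coordinate of $(x-x_c)/q$ a variable in $\{-1/2,1/2\}$ with mean $\pm2\varepsilon$.

In this model and in the Gaussian model, a call contributes at most $C\varepsilon^2$ to the relative entropy between the two experiments. A correct algorithm distinguishes them with error at most $\alpha$. The chain rule and data processing give
$$C\varepsilon^2N\ge(1-2\alpha)\log\frac{1-\alpha}{\alpha}\ge c\log(1/\alpha).$$
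The larger of the two lower bounds is at least half their sum. ∎

## 7 REMARKS AND OPEN QUESTIONS

Theorem 2 also settles the corresponding Brouwer problem. If $g$ is 1-Lipschitz and satisfies A.1, then $x-g(x)$ is a 2-Lipschitz self-map of the cube. Conversely, for any such self-map $f$, the function $x-f(x)$ satisfies A.1, and satisfies A.2 with $s=1$ up to a constant factor. For fixed $q\ge2$ and fixed confidence, finding an $\varepsilon$-fixed point from evaluations with independent standard Gaussian errors therefore has complexity $\varepsilon^{-(q+1)}\log(1/\varepsilon)$.

Our bounds are worst-case statements in fixed dimension, and the hard instances vary with $\varepsilon$. We have not optimized constants or counted arithmetic. The algorithm may reuse streams but cannot design them, so stratified and quasi-Monte Carlo sampling lie outside the model. Within the model, we have not determined the exact order when $2r=q-1$. At fixed confidence, it lies between $\varepsilon^{-2}\log(1/\varepsilon)$ and $\varepsilon^{-2}\log^3(1/\varepsilon)$.
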